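# A Polynomial-Time Approximation Scheme for Risk-Receptive and Robust Multistage Planar Flow Interdiction with Fixed Stage Budget, Scenario Count and Capacity Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Bansal introduced multistage maximum flow interdiction with random capacities and a distributionally risk-receptive or distributionally robust interdictor. We give a polynomial-time approximation scheme (PTAS) for both models on directed planar networks with unit interdiction costs. The horizon and the polyhedral, decision-independent ambiguity sets are part of the input, and the benchmark is the optimal fully adaptive policy. Three parameters are fixed: the stage budget $b$, the total number $N$ of capacity scenarios, and the largest ratio $\kappa$ between two capacities of one arc. The budget need not be fixed if $\lfloor\varepsilon b\rfloor$ extra interdictions are allowed in the first stage.

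The main tool is a rerouting theorem for arbitrary digraphs: a fixed number of paths that share arcs can be given a layout of bounded width by adding unshared detours of small total length. It also yields a PTAS for incremental network design with shortest paths, improving the factor 4 of Baxter et al. Finally, the deterministic planar problem is strongly NP-hard, and under standard complexity assumptions no PTAS exists if planarity, the bound on $N$, or the bound on $\kappa$ is dropped.

## 1 Introduction

Multistage stochastic integer programs model discrete decisions that are made while uncertainty unfolds. When the distribution is only known to lie in an ambiguity set, a decision-maker may plan for its worst member or its best. These attitudes are called distributionally robust (DRO) and distributionally risk-receptive (DRR).

Kang and Bansal [16] developed both frameworks for interdiction. In their multistage maximum flow interdiction problem (MFIP), an interdictor repeatedly observes the arc capacities and removes a few arcs, aiming to minimize the flow accumulated over time. Their algorithms are exact and finitely convergent. The convergence proof rests on the finiteness of the state space, which is exponentially large, and their tests on planar grids reach six stages. This raises the question of whether provably good policies can be computed efficiently over long horizons.

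In this paper we answer the question for planar networks with unit interdiction costs, a fixed stage budget, and a fixed number of comparable capacity scenarios. The obstacle is that one interdicted arc can serve the minimum cuts of several stages and scenarios. In the planar dual these cuts are closed walks. They may share arcs in any order, and choosing the shared arcs is NP-hard. We show that a small sacrifice in cost removes this obstacle.

*Notation.* We write $[d]=\{1,\dots,d\}$. Graphs may have parallel arcs and loops.

### 1.1 Problem Formulation: DRR-MFIP and DRO-MFIP

Let $G=(V,A)$ be a digraph with source $s$, sink $r$ and interdictable arcs $A_0\subseteq A$. Scenario $j\in[N]$ has capacities $c^j\in\mathbb Z_+^A$. For $S\subseteq A_0$, let $\psi_j(S)$ be the maximum $s$–$r$ flow in $G-S$ under $c^j$. Put
$$\psi(S)=(\psi_j(S))_{j\in[N]},\qquad \Psi(S)=\sum_{j}\psi_j(S).$$

Stage $t\in[T]$ has an ambiguity set $\mathcal P_t$ of distributions on $[N]$. For $v\in\mathbb R^N$, define
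$$\rho_t(v)=\min_{p\in\mathcal P_t}p^\top v\quad\text{(DRR)},\qquad \rho_t(v)=\max_{p\in\mathcal P_t}p^\top v\quad\text{(DRO)}.$$
Singleton sets give the risk-neutral model, and a point mass gives a deterministic stage. With an integer budget $b\ge1$, the Bellman equations are
$$Q_t(S,j)=\min\Big\{\psi_j(S')+\rho_{t+1}\big(Q_{t+1}(S',\cdot)\big):\ S\subseteq S'\subseteq A_0,\ |S'\setminus S|\le b\Big\},\tag{1}$$
where the second term is absent for $t=T$. The optimal value is $\mathrm{OPT}=\rho_1(Q_1(\emptyset,\cdot))$.

A *policy* chooses nested sets $S_t=S_t(j_1,\dots,j_t)$, starting from $S_0=\emptyset$. It is feasible if it adds at most $b$ arcs per stage. Its total flow is $Z=\sum_t\psi_{j_t}(S_t)$. Its value $\operatorname{val}(Z)$ is obtained by applying $\rho_T$ to the argument $j_T$, then $\rho_{T-1}$ to $j_{T-1}$, and so on.

Each $\rho_t$ is monotone and positively homogeneous, and commutes with adding a constant. The same holds for $\operatorname{val}$. By backward induction, $\mathrm{OPT}$ is the least value of a feasible policy.

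### 1.2 Contributions and Organization of this Paper

Section 2 reviews earlier work. The remaining sections contain the following results.

- *Rerouting of shared flows.* Section 3 shows that a fixed number of integer flows with bounded total supply can be given bounded width at arbitrarily small relative cost (Theorem 1).
- *A fixed number of cuts.* Section 4 approximates all trade-offs between budgets and a fixed number of minimum cuts in a planar network of bounded capacity spread (Theorem 2).
- *DRR-MFIP and DRO-MFIP.* Section 5 gives the main result, a PTAS on planar networks for fixed $b,N,\kappa$ and any horizon (Theorem 3).
- *Extensions.* Section 6 gives a PTAS for incremental network design with shortest paths in arbitrary digraphs (Corollary 1). It also gives an $e\kappa$-approximation for interdiction on arbitrary networks, with fixed $b$ and arbitrary $N$ (Theorem 4).
- *Hardness.* Section 7 gives complexity-theoretic evidence that the scheme cannot be made fully polynomial, and that planarity and the bounds on $N$ and $\kappa$ are each needed (Theorem 5).

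Section 8 concludes, and the Appendix contains all proofs. We use the following assumptions.

**Assumption 1.** Each $\mathcal P_t$ is a nonempty rational polytope, given explicitly or as a projection of an explicit polytope. It depends on neither the history nor the decisions. The input lists these sets stage by stage.

**Assumption 2.** The *capacity spread* is at most $\kappa$: we have $c^i_a\le\kappa c^j_a$ for all $a\in A$ and $i,j\in[N]$.

**Assumption 3.** The graph $G$ is planar and, without loss of generality, connected.

Assumption 1 holds throughout and covers the finite-support Wasserstein balls of [16]. Assumptions 2 and 3 are in force in Sections 4 and 5. Different arcs may have capacities of entirely different sizes, and $s$ and $r$ need not share a face. Assumption 2 implies
$$\psi_i(S)\le\kappa\,\psi_j(S),\qquad \Psi(S)\le N\kappa\,\psi_j(S).\tag{2}$$

## 2 Literature Review

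### 2.1 Flow Interdiction and Multistage Programs

*Single-period interdiction.* Wood [25] proved strong NP-hardness, and Chestnut and Zenklusen [8] showed that approximation cannot be much easier than for densest $k$-subgraph. Burch et al. [7] obtained a bicriteria guarantee by Lagrangian relaxation. For planar networks, Wollmer [24], Phillips [21] and Zenklusen [26] gave algorithms that follow a single path or cycle in the dual. Cormican et al. [9] studied two-stage stochastic models.

*Multi-period interdiction.* Malaviya et al. [18] and Kosmas et al. [17] developed deterministic models and integer programming methods. Kang and Bansal [16] added uncertainty and ambiguity, building on the dual dynamic programming method of Zou et al. [28]. The iteration bounds of Zhang and Sun [27] for such methods are exponential in the state dimension, which here is $|A_0|$. Jiang and Xie [15] studied the complexity of optimistic distributional models. We know of no earlier approximation scheme for multi-period planar flow interdiction, even with deterministic capacities.

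### 2.2 Approximation Techniques

*Cumulative objectives.* Baxter et al. [6] proved that incremental network design with shortest paths is NP-hard and gave a 4-approximation, the best published factor that we know. Sitters [22] obtained schemes for minimum latency problems by cutting time into shifted geometric windows, each with a fixed number of checkpoints. Section 5 adapts his technique to adaptive policies with nested objectives. Theorem 4 combines [7] with the concatenation technique of [3, 14].

*Shared paths.* Feldman and Ruhl [12] solved directed Steiner network problems with few terminals by a token game. Feldmann and Marx [13] proved width bounds for minimal solutions. These results concern connectivity, whereas we must also preserve the length of each path approximately.

Amiri [2] recently treated directed disjoint shortest paths by splitting recursively at potential levels that few arcs cross. Our proof contains an averaging step of the same kind. Our paths need not be shortest, however, and we combine that step with rerouting. The search through bounded partial sums in Section 4 follows the idea of Eisenbrand and Weismantel [10].

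## 3 Rerouting of Shared Flows

Let $H=(U,E)$ be any digraph with lengths $\ell\in\mathbb R_+^E$, and consider $R$ commodities. A *bundle* is a pair $(e,I)$ with $e\in E$ and $\emptyset\ne I\subseteq[R]$. It represents one joint use of $e$ by the commodities in $I$.

A finite multiset $\mathcal F$ of bundles defines an integer flow for each commodity $i$. Let $\partial_i\mathcal F\in\mathbb Z^U$ be its *divergence*, the inflow minus the outflow at each vertex. Define
$$\|\partial\mathcal F\|=\sum_i\|\partial_i\mathcal F\|_1,\qquad \operatorname{size}(\mathcal F)=\sum_{(e,I)\in\mathcal F}|I|,\qquad \operatorname{mass}(\mathcal F)=\sum_{(e,I)\in\mathcal F}\ell_e|I|.$$
The *width* of an ordering of $\mathcal F$ is the maximum of $\|\partial\mathcal F'\|$ over its initial segments $\mathcal F'$.

A *rerouting* deletes commodities from bundles and adds new single-commodity bundles, leaving every $\partial_i\mathcal F$ unchanged. Bundles that become empty disappear. The *price* of a rerouting is the mass of the new bundles, with no credit for deletions.

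**Theorem 1.** *For every $R\ge1$, $q\ge0$ and $\xi\in(0,1)$ there is a computable constant $W(R,q,\xi)$ with the following property. In any digraph with nonnegative lengths, every $\mathcal F$ with $\|\partial\mathcal F\|\le q$ has a rerouting that*

1. *has price at most $\xi\operatorname{mass}(\mathcal F)$;*
2. *has at most $|U|\operatorname{size}(\mathcal F)$ new bundles;*
3. *admits an ordering of width at most $W(R,q,\xi)$.*

The proof considers the longest commodity. If it can be routed much more cheaply, we route it separately. Otherwise, linear programming duality gives a potential along which it makes substantial progress. Levels of this potential with few crossings then split off a fixed fraction of the mass. In both cases the remaining mass falls by a fixed factor, so the recursion has bounded depth.

## 4 Approximations for a Fixed Number of Cuts

Fix a plane embedding of $G$, and let $U$ be its set of faces. For each $a\in A$, the dual digraph $H=(U,E)$ contains:

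- an arc $a^*$ crossing $a$ from left to right, of length $c^j_a$ in scenario $j$;
- the reverse arc $\bar a$, of length zero;
- if $a\in A_0$, a *priced* arc $a^\circ$ parallel to $a^*$, of length zero.

We also write $c^j$ for these lengths, and we identify $a^\circ$ with $a$.

For $y\in\mathbb Z_+^E$, put $\hat y_a=y_{a^*}+y_{a^\circ}-y_{\bar a}$, where $y_{a^\circ}=0$ if $a\notin A_0$. Let $w(y)$ be the signed sum of $\hat y$ along a fixed undirected $s$–$r$ path. A *route* is a circulation $y\in\mathbb Z_+^E$ with $w(y)=1$. The following form of planar duality is standard; see [21, 26].

**Proposition 1.** *The value $\psi_j(S)$ is the least $c^j$-length of a route whose priced arcs lie in $S$. It is attained by a 0/1 route dual to a minimum cut. For a circulation $y$, the value $w(y)$ does not depend on the chosen path.*

Now consider $K$ *batches* $D_1,\dots,D_K\subseteq A_0$ and $R$ *tests*. Test $i$ specifies a scenario $\sigma(i)$ and a set $J_i\subseteq[K]$. It measures the flow after the removal of $D(i)=\bigcup_{k\in J_i}D_k$.

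**Theorem 2.** *Fix $K,R,\kappa$ and $\delta\in(0,1)$. Given a network satisfying Assumptions 2 and 3, and $R$ tests, one can compute in polynomial time a list of tuples $(\tilde D_0,\dots,\tilde D_K)$ of subsets of $A_0$ with the following property. For every choice of batches, some listed tuple satisfies*
$$|\tilde D_k|\le|D_k|\quad(k\in[K]),\qquad |\tilde D_0|\le\delta\sum_k|D_k|,$$
$$\psi_{\sigma(i)}\big(\tilde D_0\cup\tilde D(i)\big)\le\psi_{\sigma(i)}(D(i))+\delta\Phi\quad(i\in[R]),$$
*where $\Phi=\max_i\psi_{\sigma(i)}(D(i))$.*

The extra batch $\tilde D_0$ pays for the detours of Theorem 1. Assumption 2 ensures that a detour that is short in one scenario is short in all of them.

## 5 An Approximation Scheme for DRR-MFIP and DRO-MFIP

### 5.1 Limited Value of Late Adaptivity

Let $\mathrm{OPT}_\tau$ be the optimal value of the problem truncated after stage $\tau$. Define
$$\mathrm{TAIL}_\tau=\min\Big\{\sum_{t=\tau+1}^T\rho_t(\psi(S_t)):\ S_{\tau+1}\subseteq\dots\subseteq S_T\subseteq A_0,\ |S_t|\le bt\Big\},$$
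where the sets are deterministic.

**Proposition 2.** *For $1\le\tau<T$, we have $\mathrm{OPT}_\tau+\mathrm{TAIL}_\tau\le(1+N\kappa/\tau)\,\mathrm{OPT}$.*

### 5.2 The Algorithm

Let $\eta$ be the largest power of two not exceeding $\varepsilon/(35N\kappa^2)$, and put $M=2^{1/\eta^3}$. For a shift $h\in\{0,\dots,\eta^{-3}-1\}$, define
$$\tau_i=2^{h+1}M^i/\eta\quad(i\ge0),\qquad \tau=\min\{\tau_0,T\}.$$

*Window $i$* consists of the stages $t\le T$ with $\tau_i<t\le\tau_{i+1}$. Such a stage is *active* if $t>\tau_i/\eta$. A window with active stages has checkpoints
$$t_k=\min\{\tau_i/\eta+k\tau_i,\ T\},\qquad k\in[K],$$
where $K\le M$ is the first index at which $t_K$ is the last stage of the window. For active $t$, let $k(t)$ be the least $k$ with $t_k\ge t$.

**Algorithm 1.** Perform the following steps for every shift, and return the policy of least value.

1. *Opening.* Create a batch and a test for each history $v=(j_1,\dots,j_t)$ with $1\le t\le\tau$. The test uses scenario $j_t$ and the batches of all nonempty prefixes of $v$. Apply Theorem 2 with $\delta=\eta/(\tau^2\kappa^3N^\tau)$. Each tuple defines a $\tau$-stage policy, with $\tilde D_0$ interdicted in stage 1. Choose one of least value subject to $|\tilde D_0|\le\eta b$ and $|\tilde D_v|\le b$ for all histories $v$.

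2. *Bridges.* Apply Theorem 2 with one batch, one test of that batch in scenario 1, and $\delta=1/2$. For each nonempty window $i$, let $B_i$ minimize $\psi_1$ among the listed sets $\tilde D_0\cup\tilde D_1$ of size at most $2\eta b\tau_i$.

3. *Windows.* For each window $i$ with active stages, create one batch per checkpoint. For each $(k,j)\in[K]\times[N]$, create a test with scenario $j$ and batches $1,\dots,k$. Apply Theorem 2 with $\delta=\eta/(\kappa M)$, and write $C^i_k=\tilde D_0\cup\dots\cup\tilde D_k$. Choose a tuple minimizing $\sum_{t\text{ active}}\rho_t(\psi(C^i_{k(t)}))$ subject to $|C^i_k|\le b(t_k+\tau_i)$ for all $k$.

4. *Policy.* List the arcs of $B_0,C^0_1,C^0_2,\dots,B_1,C^1_1,\dots$ in this order, without repetition. Follow the opening through stage $\tau$. In each later stage, interdict those of the next $b$ listed arcs that are still present.

Each window is planned from scratch. Its bridge keeps the flow low while the new plan catches up.

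### 5.3 Approximation Guarantee

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, $N$ and $\kappa$. Under Assumptions 1–3, Algorithm 1 runs in polynomial time, with $T$ and $b$ part of the input. For both DRR-MFIP and DRO-MFIP it returns a policy of value at most $(1+\varepsilon)\mathrm{OPT}$. The policy interdicts at most $b+\lfloor\varepsilon b\rfloor$ arcs in stage 1 and at most $b$ arcs in every other stage.*

*In particular, for every fixed $b,N,\kappa$, taking $\varepsilon<1/b$ gives a PTAS that respects all budgets.*

*Remark 1.* The scheme also handles arbitrarily many scenarios driven by a fixed number $d$ of factors. Suppose we are given $c^j=\sum_{k\le d}\omega^j_kg^k$, with $g^k\ge0$ and $\omega^j\in[1,\kappa]^d$. A geometric grid divides the scenarios into at most $(1+\log_{1+\varepsilon}\kappa)^d$ classes. Replacing each class by its arcwise minimum changes all policy values by a factor of at most $1+\varepsilon$. The Bellman values then depend only on the class, and each $\mathcal P_t$ can be projected onto the class probabilities.

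## 6 Extensions to Network Design and General Networks

### 6.1 Incremental Network Design with Shortest Paths

In the problem of Baxter et al. [6], a digraph has existing and potential arcs with nonnegative integer lengths. The existing arcs contain an $s$–$r$ path. One potential arc can be built per period, and the objective is the sum over all periods of the $s$–$r$ distance.

**Corollary 1.** *This problem has a PTAS on arbitrary digraphs.*

### 6.2 Interdiction on General Networks

For comparison, known techniques give a constant factor without planarity when the spread is bounded.

**Theorem 4.** *Fix $b$. Under Assumptions 1 and 2, for any network and any $N$, a feasible nonadaptive policy of value at most $e\kappa\,\mathrm{OPT}$ can be computed in polynomial time. Here $e$ is Euler's number.*

## 7 Hardness Results

**Theorem 5.** *The following statements hold for $b=1$, even when each ambiguity set contains only the uniform distribution.*

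*(a) The planar problem with $N=1$ is strongly NP-hard. It therefore has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*(b) The planar problem with $N=2$ and unrestricted spread has no PTAS unless $\mathrm P=\mathrm{NP}$.*

*(c) The planar problem with $\kappa=2$ and unrestricted $N$ has no PTAS unless $\mathrm P=\mathrm{NP}$.*

*(d) An $\alpha$-approximation for general networks with $N=1$ gives an $(\alpha+\varepsilon)$-approximation for the scheduling problem $1|\mathrm{prec}|\sum w_jC_j$, for every $\varepsilon>0$.*

The scheduling problem in (d) has no PTAS unless NP-complete problems have randomized subexponential algorithms [1]. It has no $(2-\varepsilon)$-approximation under the variant of the Unique Games Conjecture used in [5].

## 8 Conclusion

On planar networks with unit interdiction costs and fixed $b,N,\kappa$, multistage flow interdiction can be approximated arbitrarily well in polynomial time. This holds for any horizon and for both attitudes to ambiguity. A near-optimal policy needs to react to observations during only a bounded number of stages.

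The degree of the polynomial is enormous, so the result classifies the problem and does not replace the algorithms of [16]. Also, $N$ counts the capacity vectors of all stages together. If a fresh support is sampled for each stage, as in the experiments of [16], then $N$ grows with $T$. We leave open whether the extra interdictions can be avoided when $b$ is large, and whether a PTAS exists for independent arc capacities.

## References

1. Ambühl, C., Mastrolilli, M., Svensson, O.: Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling. FOCS (2007)
2. Amiri, S.: Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595 (2026)
3. Archer, A., Levin, A., Williamson, D.P.: A faster, better approximation algorithm for the minimum latency problem. SIAM J. Comput. 37 (2008)
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)
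5. Bansal, N., Khot, S.: Optimal long code test with one free bit. FOCS (2009)
6. Baxter, M., Elgindy, T., Ernst, A.T., Kalinowski, T., Savelsbergh, M.W.P.: Incremental network design with shortest paths. Eur. J. Oper. Res. 238 (2014)
7. Burch, C., Carr, R., Krumke, S., Marathe, M., Phillips, C., Sundberg, E.: A decomposition-based pseudoapproximation algorithm for network flow inhibition. In: Network Interdiction and Stochastic Integer Programming (2003)
8. Chestnut, S.R., Zenklusen, R.: Hardness and approximation for network flow interdiction. Networks 69 (2017)
9. Cormican, K.J., Morton, D.P., Wood, R.K.: Stochastic network interdiction. Oper. Res. 46 (1998)
10. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA (2018)
11. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. J. ACM 23 (1976)
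12. Feldman, J., Ruhl, M.: The directed Steiner network problem is tractable for a constant number of terminals. SIAM J. Comput. 36 (2006)
13. Feldmann, A.E., Marx, D.: The complexity landscape of fixed-parameter directed Steiner network problems. ICALP (2016)
14. Goemans, M., Kleinberg, J.: An improved approximation ratio for the minimum latency problem. Math. Program. 82 (1998)
15. Jiang, N., Xie, W.: On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization. arXiv:2401.17899 (2024)
16. Kang, S., Bansal, M.: Distributionally risk-receptive and robust multistage stochastic integer programs and interdiction models. arXiv:2406.05256 (2024)
17. Kosmas, D., Sharkey, T.C., Mitchell, J.E., Maass, K.L., Martin, L.: Multi-period max flow network interdiction with restructuring for disrupting domestic sex trafficking networks. arXiv:2209.04507 (2022)
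18. Malaviya, A., Rainwater, C., Sharkey, T.: Multi-period network interdiction problems with applications to city-level drug enforcement. IIE Trans. 44 (2012)
19. Marx, D.: On the optimality of planar and geometric approximation schemes. FOCS (2007)
20. Petrank, E.: The hardness of approximation: gap location. Comput. Complexity 4 (1994)
21. Phillips, C.A.: The network inhibition problem. STOC (1993)
22. Sitters, R.: Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289
23. Woeginger, G.J.: On the approximability of average completion time scheduling under precedence constraints. Discrete Appl. Math. 131 (2003)
24. Wollmer, R.: Removing arcs from a network. Oper. Res. 12 (1964)
25. Wood, R.K.: Deterministic network interdiction. Math. Comput. Modelling 17 (1993)
26. Zenklusen, R.: Network flow interdiction on planar graphs. Discrete Appl. Math. 158 (2010)
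27. Zhang, S., Sun, X.A.: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Math. Program. 196 (2022)
28. Zou, J., Ahmed, S., Sun, X.A.: Stochastic dual dynamic integer programming. Math. Program. 175 (2019)

## Appendix A Proofs

### A.1 Proof of Theorem 1

Put $\alpha=\xi/2$, $\beta=\alpha/(2R)$ and $C=17R/\alpha$. We prove by induction on $h$ that every $\mathcal F$ has an ordered rerouting with at most $|U|\operatorname{size}(\mathcal F)$ new bundles and
$$\text{price}\le\big(\alpha+(1-\beta)^h\big)\operatorname{mass}(\mathcal F),\qquad \text{width}\le C^h\|\partial\mathcal F\|.\tag{3}$$
Taking $h=\lceil\beta^{-1}\ln(1/\alpha)\rceil$ then proves the theorem.

Write $q=\|\partial\mathcal F\|$ and $m=\operatorname{mass}(\mathcal F)$. Let $m_i$ be the length of the flow of commodity $i$. Let $o_i\le m_i$ be the least length of a nonnegative flow with divergence $\partial_i\mathcal F$.

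Some optimal flow is a sum of $\|\partial_i\mathcal F\|_1/2$ simple paths. This number is at most the number of bundles containing $i$. To *route $i$ separately* means to delete $i$ from all bundles and add these paths, one after another, with the arcs of each path in order. The new bundles have mass $o_i$ and width at most $\|\partial_i\mathcal F\|_1$. There are at most $|U|$ of them for each deleted occurrence of $i$.

For $h=0$, route every commodity separately. For $h\ge1$, choose $i$ with $m_i\ge m/R$.

*Case 1: $o_i\le\alpha m_i$.* Route $i$ separately, and append the rerouting that induction gives for the remaining original bundles. The width is at most $q+C^{h-1}q\le C^hq$. Since $m-m_i\le(1-\beta)m$, the price is at most
$$\alpha m_i+\big(\alpha+(1-\beta)^{h-1}\big)(m-m_i)\le\big(\alpha+(1-\beta)^h\big)m.$$
The bounds on the numbers of new bundles add up to $|U|\operatorname{size}(\mathcal F)$.

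*Case 2: $o_i>\alpha m_i$.* Then $o_i>2\beta m$. By linear programming duality there is $\phi:U\to\mathbb R$ such that
$$\phi(v)-\phi(u)\le\ell_e\quad\text{for all }e=(u,v)\in E,\qquad \sum_v\phi(v)\,\partial_i\mathcal F(v)=o_i.$$

For a level $\theta\notin\phi(U)$, let $a(\theta)$ be the total size of the bundles crossing it upward, meaning $\phi(u)<\theta<\phi(v)$. Let
$$n(\theta)=\sum_{v:\,\phi(v)>\theta}\partial_i\mathcal F(v)$$
be the net upward flow of commodity $i$. The entries of $\partial_i\mathcal F$ sum to zero, so
$$\int n(\theta)\,d\theta=o_i,\qquad \int a(\theta)\,d\theta\le m,\qquad n(\theta)\le\min\{a(\theta),q/2\}.$$

Call $\theta$ *thin* if $a(\theta)\le Rq/\alpha$. At every other level, $n(\theta)\le q/2\le\beta a(\theta)$. Therefore
$$\int_{\text{thin}}a\ \ge\ \int_{\text{thin}}n\ \ge\ o_i-\beta m\ \ge\ \beta m.$$
Each bundle contributes at most its mass to the first integral. Hence the bundles that cross a thin level have total mass at least $\beta m$.

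The downward crossings of any level have total size at most $a(\theta)+q/2$. So all crossings of a thin level have total size at most $Q:=3Rq/\alpha$.

Thinness is constant on each component of $\mathbb R\setminus\phi(U)$, and both unbounded components are thin. Choose one level from each thin component, say $\theta_0<\dots<\theta_p$. Define:

- $U_k=\{v:\theta_{k-1}<\phi(v)<\theta_k\}$;
- $\mathcal F_k$, the bundles with both ends in $U_k$;
- $\mathcal Y_k$, the bundles with one end in $U_k$ and the other above $\theta_k$.

The families $\mathcal F_k$ and $\mathcal Y_k$ partition $\mathcal F$, and $\sum_k\operatorname{mass}(\mathcal F_k)\le(1-\beta)m$.

The divergence of $\mathcal F_k$ is supported on $U_k$. There it differs from that of $\mathcal F$ only through bundles that cross $\theta_{k-1}$ or $\theta_k$ and have exactly one end in $U_k$. Thus
$$\|\partial\mathcal F_k\|\le q+2Q\le7Rq/\alpha.$$
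Apply induction to each $\mathcal F_k$ to obtain $\mathcal F_k'$, and use the order $\mathcal F_1',\mathcal Y_1,\mathcal F_2',\mathcal Y_2,\dots$. The price is at most $(\alpha+(1-\beta)^{h-1})(1-\beta)m$, which satisfies (3). The bounds on the numbers of new bundles again add.

It remains to bound the width. The segment before $\mathcal F_k'$ has the same divergence as the original bundles with at least one end below $\theta_{k-1}$. Below that level, this divergence agrees with that of $\mathcal F$. Above it, only crossing bundles contribute. Its norm is therefore at most $q+Q$.

Any part of $\mathcal Y_k$ has divergence norm at most $2Q$, since all its bundles cross $\theta_k$. By the triangle inequality, the width is at most
$$q+3Q+C^{h-1}\cdot7Rq/\alpha\le(10+7C^{h-1})Rq/\alpha\le C^hq.\qquad\square$$

### A.2 Proof of Proposition 1

The vector $y$ is a circulation exactly when the signed sum of $\hat y$ around each face is zero. Face boundaries generate the cycle space. So this holds exactly when there is $\pi\in\mathbb Z^V$ with $\hat y_a=\pi_v-\pi_u$ for all $a=(u,v)$. In that case $w(y)=\pi_r-\pi_s$, whichever path is used.

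Let $y$ be a route with priced arcs in $S$, and let $g$ be a maximum flow in $G-S$. Then
$$\psi_j(S)=\sum_{a\notin S}g_a\hat y_a\le\sum_{a\notin S}c^j_a\,y_{a^*}.$$

Conversely, take the source side of a minimum cut of $G-S$. Select $a^\circ$ for each arc of $S$ leaving it, $a^*$ for each other arc leaving it, and $\bar a$ for each arc of $G$ entering it. This is a route of length $\psi_j(S)$, with $\pi$ the indicator of the sink side. $\square$

### A.3 Proof of Theorem 2

Fix batches $D_1,\dots,D_K$. Put $B=\max\{1,\sum_k|D_k|\}$ and $\Phi'=\max\{1,\Phi\}$. Flows and cardinalities are integers and $\delta<1$, so it suffices to achieve the errors $\delta B$ and $\delta\Phi'$. Define
$$\ell_e=\frac{c^1_e}{\Phi'}+\frac{\mathbf 1[e\text{ is priced}]}{B},\qquad \zeta=\frac{\delta}{2\kappa}.$$

*Step 1: bundles.* Let $y^i$ be the 0/1 route of Proposition 1 for test $i$. Its $\ell$-length is at most $\kappa+1\le2\kappa$. On each unpriced arc, put all its users in one bundle.

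For each priced arc $e$ and each user $i$, choose $k\in J_i$ with $e\in D_k$. The users that choose the same $k$ form a bundle with *label* $k$. At most $|D_k|$ bundles have label $k$. The resulting family $\mathcal F$ has zero divergence, mass at most $2\kappa R$, and size at most $R|E|$.

*Step 2: bounded width.* We find a rerouting of price at most $\zeta$ in which every commodity remains a route. Its width will be at most a constant $W_0=W_0(R,\kappa,\delta)$.

Give $a\in A_0$ the capacity $\min\{\ell_{a^*},\ell_{a^\circ}\}$, and give every other $a\in A$ the capacity $\ell_{a^*}$. Let $\mu$ be the maximum flow value under these capacities.

If $\mu\le\zeta/R$, a minimum cut gives a 0/1 route of $\ell$-length $\mu$. Delete $\mathcal F$ and give each commodity its own copy of this route. Listing the copies cycle by cycle gives width at most 2.

Otherwise, decompose an acyclic maximum flow into weighted $s$–$r$ paths. The $R$ cuts underlying the $y^i$ have total capacity at most $2\kappa R$. By averaging, some path $\Gamma$ leaves their source sides at most $2\kappa R/\mu\le2\kappa R^2/\zeta$ times in total. It enters each source side once less often than it leaves it. Hence the bundles on arcs dual to $\Gamma$ have total size at most $q/2$, where $q=8\kappa R^2/\zeta$.

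Keep these bundles and list them first. The other bundles have divergence norm at most $q$. Apply Theorem 1 to them with $\xi=\zeta/(2\kappa R)$, in the digraph obtained from $H$ by deleting all arcs dual to $\Gamma$. The total width is at most $q+W(R,q,\xi)$. Each commodity is still a circulation and is unchanged on the arcs dual to $\Gamma$. By Proposition 1 it is still a route.

In both cases the new family $\mathcal F'$ has at most $\Lambda:=2R|E||U|$ bundles. Give label 0 to its new priced bundles. There are at most $\zeta B\le\delta B$ of them. The $c^{\sigma(i)}$-length of commodity $i$ has increased by at most $\kappa\zeta\Phi'=\delta\Phi'/2$.

*Step 3: search.* Enumerate powers of two $\hat\Phi$, so that one of them satisfies $\Phi'\le\hat\Phi<2\Phi'$. Round all scenario lengths up to multiples of $u=\delta\hat\Phi/(4\Lambda)$. The *state* of a sequence of bundles records:

- the divergences, of total norm at most $W_0$;
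- the value of $w$ for each commodity, between $-\Lambda$ and $\Lambda$;
- the rounded $c^{\sigma(i)}$-length of each commodity $i$, at most $7\Lambda/\delta$ in units of $u$;
- the number of priced bundles with each label, at most $\Lambda$.

There are at most $(2R|U|+1)^{W_0}$ divergence vectors, so there are polynomially many states. A transition appends a bundle $(e,I)$. If $e$ is priced, it also chooses a label in $\{0\}\cup\bigcap_{i\in I}J_i$.

Search from the zero state. For each reachable state with zero divergence and $w=1$ for every commodity, retain one sequence that reaches it. Output the tuple in which $\tilde D_k$ is the set of priced arcs receiving label $k$ in that sequence. This computation does not depend on the batches.

For the correct $\hat\Phi$, every initial segment of $\mathcal F'$ stays within the state bounds. So some retained sequence has the same final state as $\mathcal F'$. Its label counts give the cardinality bounds. Its commodity $i$ is a route with priced arcs in $\tilde D_0\cup\tilde D(i)$. The length of that route is at most its rounded length, which is at most
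$$\psi_{\sigma(i)}(D(i))+\delta\Phi'/2+\Lambda u\le\psi_{\sigma(i)}(D(i))+\delta\Phi'.$$
Proposition 1 completes the proof. $\square$

### A.4 Proof of Proposition 2

Take an optimal policy, with total flow $Z$, and put
$$Z'=\sum_{t\le\tau}\psi_{j_t}(S_t)+\sum_{t>\tau}\psi_{j_t}(S_{t-1}).$$
Every $\psi_j$ is nonincreasing, so
$$\psi_{j_t}(S_{t-1})-\psi_{j_t}(S_t)\le\Psi(S_{t-1})-\Psi(S_t).\tag{4}$$
On each scenario path, (2) and (4) give
$$Z'-Z\le\Psi(S_\tau)\le\frac1\tau\sum_{t\le\tau}\Psi(S_t)\le\frac{N\kappa}{\tau}Z.$$
Thus $\operatorname{val}(Z')\le(1+N\kappa/\tau)\mathrm{OPT}$.

For a history $v$ of length $t\ge\tau$, let $g_t(v)$ be the nested value of $\sum_{u>t}\psi_{j_u}(S_{u-1})$ given $v$. If $v$ has length $t-1\ge\tau$, then $S_{t-1}$ is determined by $v$, and
$$g_{t-1}(v)\ge\rho_t(\psi(S_{t-1}))+\min_j g_t(v,j).$$
Start from any history of length $\tau$ and always follow a minimizing $j$. This produces one nested sequence of sets along which
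$$g_\tau\ge\sum_{t>\tau}\rho_t(\psi(S_{t-1}))\ge\mathrm{TAIL}_\tau.$$
Hence $\operatorname{val}(Z')\ge\mathrm{OPT}_\tau+\mathrm{TAIL}_\tau$. $\square$

### A.5 Proof of Theorem 3

*Running time and budgets.* The number of shifts, the opening length, and all parameters passed to Theorem 2 are bounded in terms of $\varepsilon,N,\kappa$. There are $O(\log T)$ windows. Given the first $\tau$ scenarios, the remaining decisions are deterministic. Each candidate can therefore be evaluated by polynomially many maximum flow computations and linear programs. The budget statement follows from $|\tilde D_0|\le\eta b\le\varepsilon b$ in Step 1.

*Choice of shift.* Let $f(t)=\min\{\psi_1(S):S\subseteq A_0,\ |S|\le bt\}$. By (2), $\sum_{t\le T}f(t)\le\kappa\,\mathrm{OPT}$. For each power of two $k$ with $2\le k\le T$,
$$kf(k)\le2\sum_{k/2<t\le k}f(t).$$
As $h$ and $i$ vary, the numbers $\eta\tau_i$ are distinct powers of two, each at least 2. Some shift therefore satisfies
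$$\sum_{i:\,\tau_i<T}\eta\tau_i\,f(\eta\tau_i)\le2\kappa\eta^3\,\mathrm{OPT}.\tag{5}$$
We analyze this shift. The arguments below also show that Steps 1–3 have admissible candidates for every shift.

*Opening.* Take a $\tau$-stage policy that attains the minimum in (1) at every history. Interdicting a minimizer for $f(1)$ and then stopping is always possible. Hence the first-stage flow of this policy is at most $\tau\kappa f(1)$ in every scenario. By (2), all its flows are at most
$$\tau\kappa^2f(1)\le\tau\kappa^3\,\mathrm{OPT}_\tau.$$

The policy has at most $\tau N^\tau$ batches, each of size at most $b$. Theorem 2 thus provides an admissible tuple that adds at most $\tau\delta\Phi\le\eta\,\mathrm{OPT}_\tau$ to the total flow on each path. So the opening has value at most $(1+\eta)\mathrm{OPT}_\tau$. If $\tau=T$ we are done, so assume $\tau=\tau_0<T$.

*Bridges.* Theorem 2 gives $\psi_1(B_i)\le2f(\eta\tau_i)$. Window $i$ has at most $\tau_i/\eta$ inactive stages. By (2) and (5),
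$$\sum_i\ \sum_{t\text{ inactive in window }i}\rho_t(\psi(B_i))\le4\kappa^2\eta\,\mathrm{OPT}.\tag{6}$$

*Windows.* Let $(S_t^*)$ attain $\mathrm{TAIL}_\tau$, and let $z_i$ be its cost over all of window $i$. Suppose the window has active stages. Use the batches $D_1=S^*_{t_1}$ and $D_k=S^*_{t_k}\setminus S^*_{t_{k-1}}$ for $k\ge2$. Their total size is at most $bM\tau_i$. The tuple of Theorem 2 therefore has $|\tilde D_0|\le\eta b\tau_i$ and is admissible.

Here $\Phi=\max_j\psi_j(S^*_{t_1})$. Since $t_1\ge2\tau_i$, monotonicity and (2) give $z_i\ge\tau_i\Phi/\kappa$. Since $t_{k(t)}\ge t$, the tuple chosen in Step 3 satisfies
$$\sum_{t\text{ active in window }i}\rho_t\big(\psi(C^i_{k(t)})\big)\le z_i+M\tau_i\delta\Phi\le(1+\eta)z_i.\tag{7}$$

*A plan that runs slightly too fast.* For $t>\tau$, let $L_t$ be the union of all $B_i$ with $\tau_i<t$ and all sets $C^i_{k(u)}$ for active stages $u\le t$. This is an initial segment of the list in Step 4.

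Let $X_t$ be the opening's set for $t\le\tau$, and let $X_t=X_\tau\cup L_t$ afterwards. Write $Z^X$ for the total flow of this plan. The sets $L_t$ are deterministic and $\psi(X_t)\le\psi(L_t)$. Thus (6), (7) and Proposition 2 give
$$\begin{aligned}\operatorname{val}(Z^X)&\le(1+\eta)(\mathrm{OPT}_\tau+\mathrm{TAIL}_\tau)+4\kappa^2\eta\,\mathrm{OPT}\\&\le\big[(1+\eta)(1+\eta N\kappa)+4\kappa^2\eta\big]\mathrm{OPT}.\end{aligned}\tag{8}$$

A completed window $i'$ contributes at most $b(\tau_{i'+1}+2\tau_{i'})$ arcs, including its bridge. Moreover,
$$\tau_0+\sum_{i'<i}(\tau_{i'+1}+2\tau_{i'})=\tau_i+3\sum_{i'<i}\tau_{i'}\le(1+\eta)\tau_i.$$
In the current window $i$, the bridge contributes at most $2\eta b\tau_i$ arcs. If $t$ is active, then $C^i_{k(t)}$ contributes at most $b(t+2\tau_i)$ more, and $\tau_i<\eta t$. For both active and inactive $t$, it follows that
$$b\tau+|L_t|\le(1+4\eta)bt.\tag{9}$$

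*Slowing down.* Let $Y_t$ be the sets of the policy in Step 4, and let $Z^Y$ be its total flow. By (9), $X_v\subseteq Y_t$ whenever $t\ge(1+4\eta)v$. For $v\le\tau$, this already holds for $t\ge v$.

Fix a scenario path and put $\Delta_v=\Psi(X_{v-1})-\Psi(X_v)\ge0$. Let $v(t)$ be the largest $v\le t$ with $X_v\subseteq Y_t$. As in (4),
$$\psi_{j_t}(Y_t)-\psi_{j_t}(X_t)\le\sum_{v(t)<v\le t}\Delta_v.$$
The term $\Delta_v$ occurs only if $v>\tau$ and $v\le t<(1+4\eta)v$. Since $\eta(v-1)\ge2$, it occurs at most $4\eta v+1\le5\eta(v-1)$ times. Consequently,
$$Z^Y-Z^X\le5\eta\sum_v(v-1)\Delta_v\le5\eta\sum_{t=1}^T\Psi(X_t)\le5\eta N\kappa\,Z^X.$$

Put $\gamma=\eta N\kappa^2\le\varepsilon/35$. Applying $\operatorname{val}$ and using (8), we obtain
$$\operatorname{val}(Z^Y)\le(1+5\gamma)(1+7\gamma)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

### A.6 Proof of Corollary 1

Let $H$ be the input digraph, with the potential arcs priced. Let $\psi_1(S)$ be the $s$–$r$ distance after building $S$. Define a route to be a nonnegative integer flow of one unit from $s$ to $r$. Then $\psi_1(S)$ is the least length of a route with priced arcs in $S$, and a simple path attains it.

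The proof of Theorem 2 now simplifies. In Step 2, apply Theorem 1 directly with $q=2R$. In Step 3, omit $w$ and require each commodity to end with the divergence of an $s$–$r$ path.

The proofs of Proposition 2 and Theorem 3 use only Theorem 2, inequality (2), and the fact that the $\psi_j$ are nonnegative, nonincreasing and computable in polynomial time. Apply them with $N=\kappa=b=1$ and $\varepsilon<1$. An initial period before any construction adds a nonnegative constant and preserves the guarantee. $\square$

### A.7 Proof of Theorem 4

Replace each capacity by its minimum over the scenarios. This lowers every flow by a factor of at most $\kappa$. It therefore suffices to give an $e$-approximation for the deterministic problem.

Enumerate the first-stage set, and consider the optimal choice. In the remaining network, let $\varphi$ be the lower convex envelope on $[0,\infty)$ of the least flow attainable with at most $k$ further interdictions. The deterministic optimum is at least $\sum_{t=0}^{T-1}\varphi(bt)$.

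Minimizing the flow plus $\lambda|S|$ is a minimum cut problem, with capacity $\min\{c_a,\lambda\}$ on each interdictable arc [7]. Parametric search [11] thus finds all breakpoints of $\varphi$, including 0, together with sets attaining them.

Put $\bar x=b(T-1)$ and let $k^*$ be the last breakpoint at most $\bar x$. Let $y=\varphi(k^*)$ and $\bar\varphi=\max\{\varphi-y,0\}$. By a shortest path computation, choose breakpoints $0=k_0<\dots<k_p=k^*$ that minimize
$$\Sigma=\sum_{l=1}^pk_l\,\bar\varphi(k_{l-1}).$$
Interdict the corresponding sets in order, $b$ arcs per stage. The flow after $x$ further interdictions is bounded by a nonincreasing step function whose integral over $[0,\bar x]$ is at most $\bar xy+\Sigma$. So the total flow is at most $\varphi(0)+(\bar xy+\Sigma)/b$.

To bound $\Sigma$, draw $\theta$ uniformly from $[0,1)$ and put $x_n=e^{n+\theta}$ for $n\in\mathbb Z$. Independently round each $\min\{x_n,k^*\}$ to an adjacent breakpoint $K_n$, preserving its mean. By the Borel–Cantelli lemma, almost surely $K_n=0$ for all sufficiently negative $n$. The successive record values form an admissible sequence, so $\Sigma\le\sum_nK_n\bar\varphi(K_{n-1})$. Taking expectations gives
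$$\Sigma\le\mathbb E\sum_nx_n\bar\varphi(x_{n-1})=e\int_0^\infty\bar\varphi.$$

On $[k^*,\bar x]$ the function $\varphi$ is linear and nonnegative. Hence $\int_0^{\bar x}\min\{\varphi,y\}\ge\bar xy/2$, and so $\bar xy+\Sigma\le e\int_0^{\bar x}\varphi$. By convexity and the trapezoid rule, the total flow is at most
$$\Big(1+\frac e2\Big)\varphi(0)+e\sum_{t=1}^{T-1}\varphi(bt)\le e\sum_{t=0}^{T-1}\varphi(bt).\qquad\square$$

### A.8 Proof of Theorem 5

*Two preliminary facts.* With independent uniform scenarios, summing (4) shows that every policy satisfies
$$\mathbb EZ\ge\frac1N\,\mathbb E\sum_{t=1}^T\Psi(S_{t-1})-\Psi(\emptyset).\tag{10}$$

Next, take a connected plane digraph with terminals $s^*,r^*$ on its outer face, whose priced arcs have length zero. Let $d_S$ be the $s^*$–$r^*$ distance when only the priced arcs in $S$ are available. For any integer $\Lambda\ge1$, the function $\min\{\Lambda,d_S\}$ is the flow function of a planar interdiction instance.

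To see this, add an $s^*$–$r^*$ arc of length $\Lambda$. Add one more auxiliary edge between the terminals, and take the planar dual. Delete the dual of the auxiliary edge and call its ends $s$ and $r$. Replace each remaining dual edge by two opposite arcs:

- The arc representing backward traversal has capacity $\Lambda$.
- The arc representing forward traversal has capacity equal to the length. If the original arc is priced, it instead has capacity $\Lambda$ and is interdictable.

Minimal $s$–$r$ cuts correspond to $s^*$–$r^*$ paths, which proves the claim.

*A grid construction.* The following gadget is in the spirit of the tiling reductions of Marx [19]. Take a 3-CNF formula with three distinct variables per clause and $m$ clause–variable incidences. A *labeling* gives each clause one of its seven satisfying assignments and each variable a truth value. By the PCP theorem [4], for some $\gamma>0$ it is NP-hard to distinguish two cases: some labeling is consistent on all incidences, or every labeling is inconsistent on at least $\gamma m$ of them.

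Draw a band of seven horizontal directed lines for each clause, one per label. Join the lines of each band at both ends. Connect the bands in series from $s^*$ at the top left to $r^*$ at the bottom right, with return arcs running between consecutive bands. Color this graph red. Draw a blue graph in the same way, with two vertical lines per variable. Only red and blue arcs cross.

Where a clause label crosses a consistent label of one of its variables, let the two lines share a priced arc. Put an ordinary vertex at every other crossing. Add unshared priced arcs so that each horizontal line has 12 priced arcs, and each vertical line has four per occurrence of its variable. Keep the priced arcs pairwise vertex-disjoint, and call all other arcs *connectors*.

A *red path* is an $s^*$–$r^*$ path in the grid with no blue connector, and a *blue path* is defined symmetrically. Each has $P=4m$ priced arcs. A red path and a blue path together specify a labeling. They share exactly one priced arc per consistent incidence.

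*(a)* Subdivide connectors so that all red paths have the same number $n\ge2$ of connectors, and all blue paths have the same number $n'$. Give each red connector length 1. Replace each blue connector by a path of $L=2P+3$ priced arcs. In the outer face, add a bypass from $s^*$ to $r^*$ consisting of $P+1$ priced arcs and one unpriced arc of length 1. Put
$$T=3P+1-m+n'L,\qquad \Lambda=n+2Pn+T,$$
$$z^*=(\Lambda-n)(P-1)+2P(n-1)+T-1.$$
If a consistent labeling exists, build its red path, then the bypass, and then its blue path. The total flow is at most $z^*$.

Conversely, suppose a schedule has total flow at most $z^*$. Let $t_1,t_2,t_3$ be the first stages at which the flow is below $\Lambda$, below $n$, and zero, respectively. Use $T+1$ if the event never occurs. The total flow is at least
$$(\Lambda-n)(t_1-1)+(n-1)(t_2-1)+t_3-1.$$

The choice of $\Lambda$ forces $t_1\le P$. The bypass and each blue connector need more than $P$ arcs. So $t_1=P$, and the first $P$ stages build exactly a red path. It follows that
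$$(n-1)(t_2-2P-1)\le T-t_3.\tag{11}$$

A distance below $n$ requires the bypass or a blue connector. Thus $t_2\ge2P+1$, and (11) gives $t_3\le T$. Distance zero requires a blue path, so $t_3\ge2P-m+n'L=T-P-1$.

If the bypass were incomplete at stage $t_2$, then $t_2\ge P+L=3P+3$, contradicting (11). So by stage $t_3\le T$ the schedule has built a red path, the bypass and a blue path. By the definition of $T$, the two paths share $m$ priced arcs, and the labeling is consistent. All numbers are polynomially bounded, which proves strong NP-hardness.

*(b)* Use the original grid with $\Lambda=1$ and $T=2P$. In scenario 1, red connectors have length 0 and blue connectors have length 1. In scenario 2, exchange these lengths. A consistent labeling gives value at most $(3P-m)/2=11m/2$.

In the other case, $\Psi(S)=2$ for $|S|<P$, and $\Psi(S)\ge1$ for $|S|<2P-(1-\gamma)m$. By (10), every policy has value at least $(11+\gamma)m/2-2$. This is a constant relative gap for large $m$.

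*(c)* By Petrank [20], for some $\gamma>0$ it is NP-hard to distinguish three-dimensional matching instances on $3k$ elements that have a perfect matching from those whose matchings all have size at most $(1-3\gamma)k$. If at most $k$ triples cover $x$ elements, then they contain a matching of size at least $x-2k$. In the second case they therefore cover at most a fraction $1-\gamma$ of the elements.

Use the $N=3k$ elements as scenarios. For each triple, form a block of parallel arcs. It has $k$ interdictable arcs of capacity 2 and one non-interdictable arc. The latter has capacity 1 in the three scenarios of the triple and capacity 2 otherwise. Put the blocks in series with a non-interdictable arc of capacity 2. This network is planar and has spread 2.

The flow is 1 if the current scenario lies in a triple whose block is fully interdicted, and 2 otherwise. Let $T=k^2$. A perfect matching gives value at most $k\sum_{i=0}^{k-1}(2-i/k)\le2T$. In the second case, (10) gives the lower bound
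$$k\sum_{i=0}^{k-1}\big(2-\min\{i/k,\,1-\gamma\}\big)-6k.$$
The two bounds differ by $(\gamma^2/2-o(1))T$, a constant relative gap.

*(d)* Woeginger [23] showed that $1|\mathrm{prec}|\sum w_jC_j$ has the same approximation threshold as the following special case. Each job has either length 1 and weight 0, or length 0 and weight 1. All precedences go from jobs $u$ of the first kind to jobs $v$ of the second.

Let $n$ be the number of jobs of the second kind, and add one job of the first kind that precedes all of them. Create the following arcs:

- an interdictable arc $(s,u)$ of capacity $n$ for each $u$;
- a non-interdictable arc $(u,v)$ of capacity $n$ for each precedence;
- a non-interdictable arc $(v,r)$ of capacity 1 for each $v$.

Let $T$ be the number of interdictable arcs, and interpret interdiction of $(s,u)$ as processing $u$. Idle stages can be removed without increasing any flow. The maximum flow counts the jobs $v$ that have an unprocessed predecessor, so the total flow is $\sum_v(C_v-1)$.

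Moving the added job to the front increases no $C_v$. With that job first, $\sum_v(C_v-1)$ is exactly the original scheduling objective. The reduction therefore preserves approximation ratios. $\square$
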